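# The cost of leave-one-task-out tuning in multi-source domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pentina and Lampert derive from a generalisation bound an objective that selects a predictor together with weights for $k$ source tasks. They set its regularisation constant by leave-one-task-out cross-validation. We determine how far a guarantee can be extended to this step, for i.i.d. tasks with equal sample sizes and separately drawn labeled and unlabeled data. Suppose that at most $s\ge3$ sources may receive positive weight and that the grid $\Gamma$ contains at least two positive values. Then the worst-case expected excess target error over the best grid value is of order $\min\{1,\sqrt{s\ln|\Gamma|/k}\}$. The lower bound holds for every such grid and sufficiently large samples, with a purpose-built class of VC-dimension at most 5. In particular, with unrestricted weights no number of tasks suffices. The upper bound rests on a sub-Gaussian inequality for leave-one-out estimates, which also covers nearest-neighbour rules in arbitrary metric spaces.

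## 1 Introduction

A learner with labeled data from several *source* tasks and only unlabeled data from its *target* task has to decide how much to rely on each source. The classical analysis [3] treats weights that are fixed before the data is seen. Pentina and Lampert [11] gave a bound that is uniform in the weights and turned it into an algorithm, and a closely related objective is used in [14]. The algorithm has one free parameter $\gamma$, which controls how widely the weights are spread. Since target labels are unavailable, [11] chooses $\gamma$ by letting each source play the target in turn. This protocol is common in learning from several domains [7], and its failures have been studied empirically [15]. The theory in [11] does not say whether it finds a good $\gamma$.

In this work we answer that question in a setting favourable to cross-validation, where sources and target are drawn independently from one environment [2]. Our main result is a pair of matching bounds in terms of the number $s$ of sources that may receive positive weight. For the purpose of tuning, $k$ tasks are worth $k/s$ independent validation tasks in the worst case, up to constant factors.

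Neither bound follows from earlier work on leave-one-out estimates. These estimates are known to be inaccurate for some unstable algorithms [9, 10], but a lower bound here has to be realised by the objective of [11] itself, at every point of a prescribed grid. For rules that consult $s$ neighbours of the test point, Rogers and Wagner [13] bound the mean squared error by $O(s/k)$. Such a bound gives an excess error of order $\sqrt{s|\Gamma|/(k\delta)}$ with probability $1-\delta$. The exponential inequalities for these rules in [5, 6] deteriorate with the Euclidean dimension, so they do not apply to tasks compared by discrepancy. The inequalities of [4] require uniform stability, which the objective lacks. We obtain an exponential inequality with variance proxy $O(s/k)$ and no geometric assumption. To our knowledge it is new even for nearest-neighbour rules.

## 2 Main result

A task $\langle D,f\rangle$ consists of a distribution on $\mathcal X$ and a labeling function $f:\mathcal X\to\{-1,1\}$. The sources $i\in[k]$ and the target $T$ are drawn independently from a distribution over tasks, the *environment*. Every task provides a set $S_i^u$ of $n$ unlabeled examples. Every source also provides a set $S_i$ of $m$ labeled examples, drawn independently of $S_i^u$. We write $\mathrm{er}_i(h)$ and $\widehat{\mathrm{er}}_i(h)$ for the expected and the training error of $h\in\mathcal H$. Marginals are compared by the disparity discrepancy [16],

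$$d_{h,\mathcal H}(P,Q)=\sup_{h'\in\mathcal H}|P(h\ne h')-Q(h\ne h')|,$$

where samples are identified with their empirical distributions.

For $J\subseteq[k]$, let $\Lambda_J^s$ be the set of probability vectors supported on at most $s$ elements of $J$. Given an unlabeled sample $S^u$, let $h_\gamma(J,S^u)$ be the hypothesis obtained from

$$\min_{h\in\mathcal H,\ \alpha\in\Lambda^s_J}\ \sum_{i\in J}\alpha_i\Big(\widehat{\mathrm{er}}_i(h)+d_{h,\mathcal H}(S^u,S_i^u)\Big)+\frac{\gamma}{\sqrt m}\|\alpha\|_2. \tag{1}$$

Ties are broken by a fixed well-ordering of $\mathcal H$, and we assume measurability as usual. For $s\ge k$ this is problem (9) of [11].

For a finite grid $\Gamma\subset[0,\infty)$, leave-one-task-out cross-validation computes

$$E_{i\gamma}=\widehat{\mathrm{er}}_i\big(h_\gamma([k]\setminus\{i\},S_i^u)\big),\qquad \mathrm{CV}(\gamma)=\frac1k\sum_{i=1}^kE_{i\gamma},\qquad \hat\gamma\in\arg\min_{\gamma\in\Gamma}\mathrm{CV}(\gamma).$$

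It then solves (1) with $\hat\gamma$ on all sources. The quantity of interest is

$$R(\gamma)=\mathbf E\big[\mathrm{er}_T(h_\gamma([k],S_T^u))\ \big|\ \text{source data}\big].$$

**Theorem 1.** *Let $1\le s\le k$ and $\delta\in(0,1)$. For every $\mathcal H$, every environment and all $m,n$, with probability at least $1-\delta$,*

$$\max_{\gamma\in\Gamma}|\mathrm{CV}(\gamma)-R(\gamma)|\le10\sqrt{\frac{s\ln(2|\Gamma|/\delta)}{k}}. \tag{2}$$

*Consequently, $R(\hat\gamma)-\min_\gamma R(\gamma)$ is at most twice this amount. The same holds for $\Gamma=[0,\infty)$ with $|\Gamma|$ replaced by $C(smn)^6$, where $C$ is a universal constant.*

**Theorem 2.** *Let $k\ge3$, let $\Gamma$ be any finite grid with at least two positive values, and let $\mu,\eta\in(0,1)$. In each of the two cases below there is an $m_0$ with the following property. For all $m\ge m_0$ and $n\ge m^2$, the stated inequalities hold for some class of VC-dimension at most 5 and some environment. In this environment all discrepancies between marginals are at most $\mu+\eta$, and one hypothesis has error at most $\eta$ on every task.*

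*(a) If $3\le s\le k$, then, with a universal constant $c>0$,*

$$\mathbf E R(\hat\gamma)\ \ge\ \min_{\gamma\in\Gamma}\mathbf E R(\gamma)+c\,\mu\min\Bigg\{1,\sqrt{\frac{s\ln|\Gamma|}{k}}\Bigg\}. \tag{3}$$

*Such an instance also exists for every other rule that chooses $\hat\gamma$ from the table $(E_{i\gamma})$.*

*(b) If the weights are unrestricted, then $\mathbf ER(\hat\gamma)\ge\mu-\eta$, although $\mathbf ER(\gamma)\le\eta$ for all positive $\gamma\in\Gamma$ but one.*

**Discussion** Integrating (2) over $\delta$ and taking $\mu=1/2$ in (3) determines the worst-case cost of tuning up to a constant factor. The bound of [11] rewards spreading the weights, since its complexity term contains $\|\alpha\|_2\sqrt{d/m}$ for VC-dimension $d$. Tuning pulls in the opposite direction. The restriction to $s$ sources is itself mild. Replacing $\alpha$ by the empirical distribution of $s$ draws from it preserves the linear part of (1) in expectation and adds at most $1/s$ to the expected squared norm. So the optimal value rises by at most $\gamma/\sqrt{sm}$.

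Part (b) concerns the unmodified objective of [11], and it includes three sources and the eleven-point grid used there. As the samples grow in these instances, the bound of [11] tends to $\mu$ for every $\gamma$. Cross-validation attains this error, while every other positive grid value is almost perfect. No number of tasks prevents this.

Theorem 1 uses only one property of (1): deleting sources of weight zero does not change the solution. Which sources these are may depend on the target. The $s$-nearest-neighbour rule in any metric space has the same property, so (2) holds for its leave-one-out estimate too (Lemma 3). For stable compression schemes, where one subsample serves all test points, $s$ and $\ln(1/\delta)$ enter generalisation bounds as a sum [8]. Theorem 2 shows that here their product is unavoidable.

Both theorems remain true with the hypothesis-independent discrepancy $\mathrm{disc}=\sup_h d_{h,\mathcal H}$. For finite grids, Theorem 1 also allows a surrogate training loss in (1), provided the minimum is attained.

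In [11] the labeled examples are a subset of the unlabeled ones. This does not affect Theorem 2. In Theorem 1, by symmetry, $R$ is then replaced by the expected error on the target's own $n$ points. By the VC inequality this adds $O(\sqrt{d/n})$ to (2).

The classes in Theorem 2 are built for the purpose, and $m_0$ is very large. The theorem limits general guarantees and makes no prediction for a particular dataset.

## 3 Construction

We show that (1) can be made to fail or succeed on the target according to an almost arbitrary table. Fix $\Gamma$, $\mu$ and $s\ge3$. Let $V$ be a finite set of task *names*, partitioned into *groups* of size at least two. Call $(A,u,\gamma)$ *admissible* if $\gamma\in\Gamma$ is positive, $2\le|A|<s$, $u\notin A$, and $A\cup\{u\}$ lies in one group. Let $\phi$ assign an arbitrary bit to every admissible triple. Below, $\|\cdot\|$ is the Euclidean norm and $e_v$ is the point mass at $v$.

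**Weights.** Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme positive values in $\Gamma$. Put $\sigma=\gamma_{\min}/\sqrt{|V|}$ and $r=\gamma_{\max}+2\sigma$. For distinct names choose $\rho(u,v)=\rho(v,u)$ in $(r,r+\sigma)$ if they share a group, and in $(2r-\sigma,2r)$ otherwise. With $\rho(v,v)=0$ this is a metric. By avoiding finitely many hyperplanes we ensure that, for all $v\ne v'$, the numbers

$$\frac{\rho(u,v)-\rho(u,v')}{\gamma},\qquad u\notin\{v,v'\},\quad\gamma\in\Gamma\setminus\{0\}, \tag{4}$$

are non-zero and pairwise different. For non-empty $J\subset V$, $u\notin J$ and $\gamma\in\Gamma$, let $\alpha^*(J,u,\gamma)$ minimise

$$\Phi(\alpha)=\sum_{v\in J}\alpha_v\rho(u,v)+\gamma\|\alpha\|\qquad\text{over }\Lambda_J^s.$$

**Lemma 1.** *The minimiser is unique. Let $A$ be the part of $J$ in the group of $u$, and suppose $A\neq\emptyset$. Then the support of the minimiser consists of the element of $A$ nearest to $u$ if $\gamma=0$, and of the $\min\{|A|,s\}$ nearest elements if $\gamma>0$. In particular, $\alpha^*(J,u,\gamma)=\alpha^*(A,u,\gamma)$. Different admissible triples have different minimisers.*

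Let $\mathcal W$ be the finite set consisting of all vectors $\alpha^*(J,u,\gamma)$, all $e_v$, and the uniform distribution on $V$. Choose $\zeta>0$ such that distinct elements of $\mathcal W$ are more than $\zeta+\sqrt{3\zeta}$ apart. By compactness and uniqueness there is a $\tau\in(0,1/2)$ such that, for all $(J,u,\gamma)$ and $\alpha\in\Lambda_J^s$,

$$\Phi(\alpha)\le\Phi(\alpha^*)+2\tau\quad\Longrightarrow\quad\|\alpha-\alpha^*\|\le\zeta. \tag{5}$$

**Tasks.** The input space is the disjoint union of points $x_v,p_v$ for $v\in V$, intervals $I_\beta,I'_\beta$ for $\beta\in\mathcal W$, and a point $o$. For large $m$, the task named $v$ has the following masses and labels.

| Region | Mass | Label |
|---|---|---|
| $x_v$ | $\mu$ | $+1$ |
| $x_w$, $w\ne v$ | $0$ | $+1$ |
| $p_w$, $w\in V$ | $(2r+2+\rho(v,w))/\sqrt m$ | $+1$ |
| $I_\beta$ | $1/\sqrt m$, uniform | $+1$ on a fraction $q_{v\beta}$, otherwise $-1$ |
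| $I'_\beta$ | $1/\sqrt m$, uniform | $-1$ on a fraction $q_{v\beta}$, otherwise $+1$ |
| $o$ | the remainder | $+1$ |

Here $q_{v\beta}=(1+\tau\|\beta-e_v\|^2)/2$. The points $p_w$ realise $\rho$ as a discrepancy through the Fréchet embedding. The intervals realise the Brier score as a training error. The tasks do not depend on $\phi$.

**Hypotheses.** For $\beta\in\mathcal W$ define $N_\beta\subset V$ as follows.

- If $\beta=e_v$, then $N_\beta$ is the group of $v$ without $v$.
- If $\beta=\alpha^*(A,u,\gamma)$ for an admissible triple with $\phi(A,u,\gamma)=1$, then $N_\beta=\{u\}$.
- Otherwise $N_\beta=\emptyset$.

This is well defined by Lemma 1, and $N_\beta$ is disjoint from the support of $\beta$. For $w\in V\cup\{\bot\}$, let $h_{\beta,w}$ equal $-1$ exactly on $\{x_v:v\in N_\beta\}\cup I_\beta\cup\{p_w\}$, where the last part is omitted if $w=\bot$. These functions form $\mathcal H$.

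A shattered set contains at most one point $p_w$ and at most one point of the intervals. It contains at most three points $x_v$, because exactly two out of four points of one group cannot be negative, and neither can two points of different groups. So the VC-dimension is at most 5. For uniform $\beta$, the hypothesis $h_{\beta,\bot}$ has error $O(m^{-1/2})$ on every task. All discrepancies are at most $\mu+O(m^{-1/2})$.

**Result.** The hypothesis selected by (1) identifies the weights, and through them the triple.

**Lemma 2.** *Let the sources have distinct names, forming a set $J$, and let the target have a name $u\notin J$. As $m\to\infty$, uniformly in $n\ge m^2$, with probability tending to one the solution of (1) for every $\gamma\in\Gamma$ is $h_{\alpha^*(J,u,\gamma),\bot}$. This hypothesis errs at $x_u$ exactly if $\chi=1$, so its target error is $\mu\chi+o(1)$. Here, with $A$ as in Lemma 1,*

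$$\chi=\begin{cases}0&\text{if }A=\emptyset,\\ 1&\text{if }|A|=1,\text{ or if }\gamma=0\text{ and }A\ne\emptyset,\\ \phi(A,u,\gamma)&\text{if }\gamma>0\text{ and }2\le|A|<s,\\ 0&\text{if }\gamma>0\text{ and }|A|\ge s.\end{cases} \tag{6}$$

## A Proofs

The upper bound follows from a general inequality. Its proof uses an observation from decision tree complexity [12]: a leaf that leaves some variable unread contributes nothing to an alternating sum.

**Lemma 3.** *Let $Z,Z_1,\dots,Z_k$ be i.i.d. and let $s\geq1$. For $J\subseteq[k]$, let $\ell_J(z)\in[0,1]$ be a measurable function of $z$ and $(Z_j)_{j\in J}$. Assume that for every realisation, every $J$ and every $z$ there is a set $\kappa_J(z)\subseteq J$ of size at most $s$ such that*

$$\ell_{J'}(z)=\ell_J(z)\qquad\text{whenever }\kappa_J(z)\subseteq J'\subseteq J. \tag{7}$$

*Put $L_J=\mathbf E_Z\,\ell_J(Z)$. Then for every $\epsilon>0$,*

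$$\Pr\Bigg\{\Big|\frac1k\sum_{j=1}^k\ell_{[k]\setminus\{j\}}(Z_j)-L_{[k]}\Big|>\epsilon+\frac sk\Bigg\}\le2\exp\Big(-\frac{k\epsilon^2}{68s}\Big).$$

*Proof.* Let $Z_1',\dots,Z_k'$ be an independent copy of the sample. For $U\subseteq[k]$ and $j\in[k]$, put $J=[k]\setminus(U\cup\{j\})$ and define

$$\xi_j(U)=\ell_J(Z_j)-\ell_J(Z_j'),\qquad C_j(U)=\kappa_J(Z_j)\cup\kappa_J(Z_j').$$

Then $|\xi_j(U)|\le1$ and $|C_j(U)|\le2s$. The set $C_j(U)$ is disjoint from $U\cup\{j\}$ and depends on $U$ only through this union. By (7),

$$\xi_j(U'')=\xi_j(U)\qquad\text{if }U\subseteq U''\text{ and }U''\cap C_j(U)=\emptyset. \tag{8}$$

For $U\subseteq I\subseteq[k]$ let $F_I(U)=\prod_{j\in I}\xi_j(U)$. If $i\in U$, the pair $(Z_i,Z_i')$ occurs only in the factor $\xi_i(U)$, which has conditional mean zero given all other variables. So $\mathbf EF_I(U)=0$ unless $U=\emptyset$. Therefore

$$\mathbf E\prod_{j=1}^k\big(1+t\xi_j(\emptyset)\big)=\mathbf E\sum_{I\subseteq[k]}t^{|I|}\sum_{U\subseteq I}(-1)^{|U|}F_I(U). \tag{9}$$

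We bound the expression on the right for each realisation of the two samples.

Fix $I$. We evaluate $F_I(U)$ by a decision tree, in which *reading* $i\in I$ reveals whether $i\in U$. At any moment, let $U'$ be the set of indices read so far that belong to $U$. Call $j\in I$ *open* if $C_j(U')$ contains an unread element of $I$. The tree is given by two rules.

- To *visit* $j$, read $j$. Then, as long as $j$ is open, visit the smallest unread element of $I\cap C_j(U')$.
- Go through $I$ in increasing order. If the current index is unread and open, declare it a *root* and visit it.

Every $j\in I$ fails to be open at some moment, either when its visit ends or when the second rule passes it unread. By (8), the answers received up to that moment determine $\xi_j(U)$. Hence $F_I$ is constant on the inputs that reach a given leaf. These inputs form a subcube, on which the signs $(-1)^{|U|}$ cancel unless all of $I$ has been read. Call $(I,U)$ *complete* if the run on $U$ reads all of $I$. The expression in (9) is then at most $\sum_{(I,U)\text{ complete}}|t|^{|I|}$.

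The recursive calls of a complete run form a forest of ordered trees on $I$. Each tree has at least two vertices, because reading a root $j$ does not change $C_j(U')$ and so leaves $j$ open. We record:

- the set of roots and the shapes of their trees;
- for each vertex, whether it belongs to $U$;
- for each non-root vertex, its position in its parent's sorted list $C_j(U')$ at the time of the call.

The sets $C_j(\cdot)$ do not depend on $I$, and the roots are visited in increasing order. So the run can be replayed from this record, which therefore determines $(I,U)$.

The number of ordered trees with $v\ge2$ vertices is a Catalan number and is at most $4^{v-2}$. For $|t|\le1/(32s)$, the records at one root thus have total weight at most

$$\sum_{v\ge2}4^{v-2}(2|t|)^v(2s)^{v-1}=\frac{8st^2}{1-16s|t|}\le16st^2.$$

Summing over sets of roots bounds (9) by $(1+16st^2)^k$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we obtain

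$$\mathbf E\exp\Big(t\sum_j\xi_j(\emptyset)\Big)\le\exp(17skt^2)\qquad\text{for }|t|\le\frac1{32s}.$$

By Jensen's inequality over the $Z_j'$, the same bound holds for

$$X=\sum_j\big(\ell_{[k]\setminus\{j\}}(Z_j)-L_{[k]\setminus\{j\}}\big).$$

For $\epsilon\le1$, Chernoff's method with $t=\pm\epsilon/(34s)$ gives $\Pr\{|X|>k\epsilon\}\le2e^{-k\epsilon^2/(68s)}$. For $\epsilon>1$ this is trivial. Finally, for each $z$ at most $s$ indices $j$ satisfy $\ell_{[k]\setminus\{j\}}(z)\ne\ell_{[k]}(z)$. So $\frac1k\sum_jL_{[k]\setminus\{j\}}$ is within $s/k$ of $L_{[k]}$. □

*Proof of Theorem 1.* Fix $\gamma$ and let $Z_i=(S_i^u,S_i)$. For $z=(S^u,S)$, let $\ell_J(z)$ be the error of $h_\gamma(J,S^u)$ on $S$, with $\ell_\emptyset=0$. Then $L_{[k]}=R(\gamma)$. Let $\kappa_J(z)$ be the support of a weight vector that is optimal together with this hypothesis.

If $\kappa_J(z)\subseteq J'\subseteq J$, this pair remains feasible for $J'$. The optimal value is therefore unchanged, and the set of optimal hypotheses can only shrink while keeping its first element. This proves (7). Lemma 3 and a union bound give (2), since $s/k\le\sqrt{s/k}$ and $\sqrt{68}+1/\sqrt{\ln2}<10$.

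For $\Gamma=[0,\infty)$ we count breakpoints, as is usual in parameter tuning [1]. Put $N=mn$. For a fixed $h$, the coefficients $g_i$ of $\alpha_i$ in (1) lie in the lattice $\{0,1/N,\dots,2\}$. For $\gamma>0$, the optimality conditions (cf. [14]) show that the minimum over $\alpha$ is the unique solution $\nu_h(\gamma)$ of

$$\sum_i(\nu-g_i)_+^2=\gamma^2/m,$$

where the sum runs over the $\min\{s,|J|\}$ smallest coefficients. Between consecutive lattice points, and beyond the last one, the left side is a polynomial $a_0\nu^2-2a_1\nu/N+a_2/N^2$. Its coefficients are non-negative integers with $a_0\le s$, $a_1\le2sN$ and $a_2\le4sN^2$, so there are $O(s^3N^3)$ such polynomials.

Call $\gamma$ *critical* if $\gamma=0$, or if $\gamma^2/m$ is the value of one of these polynomials at a lattice point or at a point where it meets a different one. There are $O(s^6N^6)$ critical values, and they do not depend on the data. On an interval free of critical values, each $\nu_h$ is continuous and is the larger root associated with one fixed polynomial. Two such functions either coincide or never meet on the interval, so the set of optimal hypotheses is constant there. It suffices to apply (2) to the critical values and one point of each remaining interval. □

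*Proof of Lemma 1.* The distances from $u$ are distinct by (4), which settles the case $\gamma=0$. Let $\gamma>0$. Moving the weight of a source to a nearer unused source lowers $\Phi$. So every minimiser is supported on the set $J_s$ of the $\min\{s,|J|\}$ nearest sources. On that simplex $\Phi$ is strictly convex, which gives uniqueness. The optimality conditions say that, for some $\nu$,

$$\gamma\alpha_v/\|\alpha\|=(\nu-\rho(u,v))_+\qquad\text{for all }v\in J_s. \tag{10}$$

The largest left side is at least $\sigma$, so $\nu>r+\sigma$, and all of $A\cap J_s$ is in the support. Every left side is at most $\gamma$. If $A\ne\emptyset$, this gives $\nu<r+\sigma+\gamma_{\max}=2r-\sigma$, so no source from another group is in the support.

For an admissible triple, $A$ is therefore the support of $\alpha^*$. For distinct $v,v'\in A$, equation (10) identifies the number (4) as $(\alpha^*_{v'}-\alpha^*_v)/\|\alpha^*\|$. This determines $(u,\gamma)$. □

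*Proof of Lemma 2.* We first compute the discrepancy between $D_u$ and $D_v$ for $v\in J$. The intervals and $o$ contribute nothing. The points $x_u,x_v$ contribute $\pm\mu$ if $h$ and $h'$ differ on exactly one of them, and zero otherwise.

Some $N_\beta$ is empty. Some $N_\beta$ contains $u$ but not $v$: take $\beta=e_{v'}$ with $v'\neq u$ in the group of $u$, choosing $v'=v$ if possible. So every $h$ has an $h'$ for which this contribution is $\pm\mu$. The index $w$ of $h'$ can be chosen independently.

The point $p_w$ contributes $(\rho(u,w)-\rho(v,w))/\sqrt m$. This is at most $\rho(u,v)/\sqrt m$ in absolute value, and both extreme values are attained, at $w=v$ and $w=u$. Hence

$$d_{h_{\beta,\bot},\mathcal H}(D_u,D_v)=\mu+\frac{\rho(u,v)}{\sqrt m},\qquad d_{h_{\beta,w},\mathcal H}(D_u,D_v)\ge\mu.$$

The error of $h_{\beta,w}$ on task $v$ has three parts. The intervals contribute $(|\mathcal W|+\tau\|\beta-e_v\|^2)/\sqrt m$. The point $p_w$ contributes at least $(2r+2)/\sqrt m$ if $w\ne\bot$. The point $x_v$ contributes only if $v\in N_\beta$.

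The first two parts are probabilities of order $m^{-1/2}$, so their empirical versions have standard deviation $O(m^{-3/4})$. Frequencies in the unlabeled samples have standard deviation $O(1/m)$. Since $\mathcal H$ and $V$ are finite, with probability tending to one all these deviations are $o(m^{-1/2})$. Assume this event.

Subtract $\mu+|\mathcal W|/\sqrt m$ from the objective (1) and multiply by $\sqrt m$. We have

$$\sum_v\alpha_v\|\beta-e_v\|^2=\|\alpha-\beta\|^2+1-\|\alpha\|^2.$$

So the rescaled objective at $(h_{\beta,w},\alpha)$ is at least

$$\Phi(\alpha)+\tau\big(\|\alpha-\beta\|^2+1-\|\alpha\|^2\big)+[\![w\ne\bot]\!]-o(1). \tag{11}$$

At $(h_{\alpha^*,\bot},\alpha^*)$ this is an equality up to $o(1)$, because $N_{\alpha^*}$ avoids the support of $\alpha^*$. Every minimiser therefore satisfies

$$\Phi(\alpha)-\Phi(\alpha^*)+\tau\|\alpha-\beta\|^2+[\![w\ne\bot]\!]\le\tau\big(\|\alpha\|^2-\|\alpha^*\|^2\big)+o(1).$$

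For large $m$ the right side is at most $2\tau<1$. Thus $w=\bot$, and $\|\alpha-\alpha^*\|\le\zeta$ by (5). The right side is then at most $3\tau\zeta$, so $\|\beta-\alpha^*\|\le\zeta+\sqrt{3\zeta}$. This forces $\beta=\alpha^*$.

Formula (6) follows from Lemma 1 and the definition of $N_\beta$. For its first case, note that a non-empty $N_\beta$ lies in the group that contains the support of $\beta$.

If $\mathrm{disc}$ is used in (1), split every $p_w$ into two points of half the mass, and let a hypothesis be negative on at most one of all these points. Two hypotheses then differ on at most two of them, so $\mathrm{disc}(D_u,D_v)=\mu+\rho(u,v)/\sqrt m$. Each half has mass at least $1/\sqrt m$, so (11) and the rest of the argument are unchanged. □

*Proof of Theorem 2.* Let $V$ consist of $b$ equally large groups, and let the environment be uniform on $V$. By enlarging the groups we make the probability $\pi$ of a repeated name among the $k+1$ tasks as small as we like. There are finitely many choices of $\phi$ and of the names, so Lemma 2 holds uniformly over them.

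(b) Take $b=1$ and $s=k+1$, and fix a positive $\gamma^\circ\in\Gamma$. Put $\phi(A,u,\gamma^\circ)=[\![|A|=k]\!]$, and put $\phi(A,u,\gamma)=[\![|A|=k-1]\!]$ for the other positive $\gamma$. By (6), the following holds with probability at least $1-\pi-o(1)$. We have $\mathrm{CV}(\gamma^\circ)=o(1)$, and $\mathrm{CV}(\gamma)=\mu+o(1)$ for every other $\gamma$, including zero. So $\hat\gamma=\gamma^\circ$. On the same event the target error is $\mu+o(1)$ for $\gamma^\circ$, and it is $o(1)$ for all other positive values.

(a) Let $G\ge2$ be the number of positive grid values, and put

$$b=\lceil2k/s\rceil\le3k/s,\qquad\epsilon=\min\Big\{\tfrac12,\sqrt{\ln G/(8b)}\Big\}.$$

We choose $\phi$ at random. Draw $\gamma^*$ uniformly from the positive grid values. For every $W\subseteq V$ and every positive $\gamma$, draw an independent bit $\psi_\gamma(W)$ with mean $1/2-\epsilon[\![\gamma=\gamma^*]\!]$. Set

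$$\phi(A,u,\gamma)=\psi_\gamma(A\cup\{u\}).$$

Condition on distinct names and on the samples, all of which are independent of $(\gamma^*,\psi)$. Let $W_1,\dots,W_b$ be the sets of source names in the $b$ groups. Let $\tilde\gamma$ be the output of the selection rule when each fold uses the hypothesis named in Lemma 2. Unconditionally, $\tilde\gamma=\hat\gamma$ except with probability $\pi+o(1)$.

Whichever source of group $j$ is left out, the set $A\cup\{u\}$ in its fold equals $W_j$. Its labeled sample contains no point $x_v$ other than its own. Thus $\tilde\gamma$ depends on $(\gamma^*,\psi)$ only through the bits $\psi_\gamma(W_j)$, of which there are at most $b$ for each $\gamma$.

Let $P_\gamma$ be the law of these bits given $\gamma^*=\gamma$, and let $Q$ be their law when all are fair. Then

$$\mathbf E_Q(dP_\gamma/dQ)^2\le(1+4\epsilon^2)^b\le\sqrt G.$$

Two applications of the Cauchy–Schwarz inequality give

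$$\Pr\{\tilde\gamma=\gamma^*\}\le\frac1G\sum_{\gamma>0}G^{1/4}\sqrt{Q(\tilde\gamma=\gamma)}\le G^{-1/4}\le2^{-1/4}. \tag{12}$$

Now let $u$ be the name of the target and $A$ the set of sources in its group. The set $A\cup\{u\}$ is none of the $W_j$, so its bits are independent of $\tilde\gamma$ given $\gamma^*$. By (6), if $2\le|A|<s$, every choice other than $\gamma^*$ raises the mean of $\chi$ by at least $\epsilon$. For other sizes of $A$, no choice has a smaller $\chi$ than $\gamma^*$.

Unconditionally, $|A|$ is binomial with parameters $k$ and $1/b$, and its mean $a=k/b$ lies in $[s/3,s/2]$. If $a\ge6$, Markov's inequality gives $\Pr\{|A|\ge s\}\le1/2$, and Chebyshev's inequality gives $\Pr\{|A|\le1\}\le a/(a-1)^2<1/4$. If $1\le a<6$, then $k\ge3$ and $b\ge2$ give

$$\Pr\{|A|=2\}=\binom k2b^{-2}(1-1/b)^{k-2}\ge\frac{a^2}{3}\,4^{-a}\ge4^{-7}.$$

In both cases $\Pr\{2\le|A|<s\}\ge4^{-7}$. Together with (12), this shows that on average over $(\gamma^*,\psi)$,

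$$\mathbf ER(\hat\gamma)-\mathbf ER(\gamma^*)\ge4^{-7}(1-2^{-1/4})\,\mu\epsilon-2\pi-o(1).$$

Choose first the group size and then $m_0$ so that the last two terms remove at most half of the first. Some fixed $(\gamma^*,\psi)$ attains at least the average. Since $b\le3k/s$ and $|\Gamma|\le G+1\le G^2$, inequality (3) follows. □
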